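\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\bs}{\boldsymbol}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
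\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Complexity of splitting nested sums and parallel sums
with nonmonotone Lipschitzian terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The primal-dual algorithm of Combettes and Pesquet solves inclusions
built from sums, linear compositions, and parallel sums, provided that
their Lipschitzian terms are monotone. We determine the cost of dropping
this hypothesis. We consider a fixed number $d\geq2$ of nested levels
with bounded domains, their model being the case $d=2$, and we assume
instead that the operator assembled at each level is monotone. The
number of resolvent and explicit evaluations needed to reach a gap
$\varepsilon$, which is $O(1/\varepsilon)$ at every depth for monotone
terms, then grows with exponent exactly $2^{d-1}$ in $1/\varepsilon$.
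For the corresponding convex minimization problems, the exponent is
$5\cdot2^{d-4}$. In particular, the exponents for $d=2$ are $2$ and
$5/4$. The lower bounds hold for all randomized algorithms in
infinite-dimensional spaces. A deterministic algorithm matches them up
to an arbitrarily small loss in the exponent.
\end{abstract}

{\bfseries Keywords} infimal convolution, lower bound, monotone
inclusion, oracle complexity, parallel sum, splitting algorithm

{\bfseries Mathematics Subject Classifications (2020)} 47H05, 90C25,
90C60, 65K15.

\section{Introduction}

The convergence theory of splitting methods usually rests on the
monotonicity of each constituent of the problem \cite{BC}. Tseng's
forward-backward-forward method \cite{Tseng} for $0\in Ax+Cx$ is a
notable exception. If $A$ is maximally monotone and $C$ is Lipschitzian,
its analysis as a proximal extragradient method \cite{SS,MS10} needs the
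monotonicity of $A+C$, and not that of $C$. Combettes and Pesquet
\cite{CP} applied this method in a primal-dual space to solve
\begin{equation}\label{e:cp}
0\in Ax+L^*\big((B\infconv D)(Lx)\big)+Cx,
\quad\text{where}\quad B\infconv D=(B^{-1}+D^{-1})^{-1},
\end{equation}
with explicit steps on the two Lipschitzian operators $C$ and $D^{-1}$.
They assume both to be monotone, and monotonicity of the operator in
\eqref{e:cp} is indeed not inherited by its primal-dual counterpart. We
ask whether some other algorithm could dispense with this hypothesis at
no cost, as Tseng's does. The answer is negative, and the cost compounds
when the construction \eqref{e:cp} is repeated. We therefore study the
following formulation, in which all constants are normalized to $1$.

\begin{problem}\label{prob:1}
Let $d\geq1$ be an integer, called the depth. For $1\leq k\leq d$, let
$\HH_k$ be a real Hilbert space, let $A_k\colon\HH_k\to2^{\HH_k}$ be
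maximally monotone with domain in the closed unit ball, and let
$C_k\colon\HH_k\to\HH_k$ be $1$-Lipschitzian. For $2\leq k\leq d$, let
$L_k\colon\HH_k\to\HH_{k-1}$ be linear with $\|L_k\|\leq1$. Suppose that
the operators
\begin{equation}\label{e:T}
T_1=A_1+C_1\quad\text{and}\quad
T_k=A_k+L_k^*T_{k-1}^{-1}L_k+C_k\quad(2\leq k\leq d)
\end{equation}
are all monotone. Given $\varepsilon\in\left]0,1\right]$, find
$x\in\HH_d$ such that
\begin{equation}\label{e:gap}
\gap(x)=\sup_{(y,u)\in\gra T_d}\scal{x-y}{u}\leq\varepsilon.
\end{equation}
\end{problem}

Since $T_d$ is maximally monotone (Proposition~\ref{p:basic}), the gap is
nonnegative and vanishes exactly at the zeros of $T_d$. Let us look at
some special cases.

\begin{example}\label{ex:1}
For $d=1$ we obtain Tseng's setting, in which $O(1/\varepsilon)$
evaluations suffice.
\end{example}

\begin{example}\label{ex:2}
Take $d=2$, $A_1=B^{-1}$, $C_1=D^{-1}$, $A_2=A$, $C_2=C$, and $L_2=L$.
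Then $T_1^{-1}=B\infconv D$, and $0\in T_2x$ is \eqref{e:cp} with bounded
primal and dual domains. Several composite terms and constant shifts, as
in \cite[Problem~1.1]{CP}, are accommodated by taking $\HH_1$ to be a
product space and adding constants to $C_1$ and $C_2$.
\end{example}

\begin{example}\label{ex:3}
For $d=3$ and $L_2=\Id$, a sum appears inside the parallel sum:
\[
T_3=A_3+L_3^*\big((A_1+C_1)\infconv A_2^{-1}\infconv C_2^{-1}\big)L_3+C_3.
\]
In general, \eqref{e:T} describes a ladder of alternating series and
parallel connections \cite{AD}.
\end{example}

\begin{example}\label{ex:4}
When the operators in Example~\ref{ex:2} derive from functions, we obtain
the problem of minimizing $f+(g\infconv\ell)\circ L+h$ studied in
\cite[Section~4]{CP}. The objective is still convex, but the smooth term
$h$ need not be.
\end{example}

Our aim is to find the smallest exponent $\sigma$ for which
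$\varepsilon^{-\sigma-o(1)}$ evaluations of the resolvents of the $A_k$
and of the operators $C_k$, $L_k$, and $L_k^*$ suffice. If the $C_k$ are
monotone, the algorithm of \cite{CP} shows that $\sigma\leq1$ at every
depth. Without this hypothesis, we obtain the following values.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
&$d=2$&$d=3$&any $d\geq2$\\\hline
inclusions (Theorem~\ref{t:1})&$2$&$4$&$2^{d-1}$\\
minimization (Theorem~\ref{t:2})&$5/4$&$5/2$&$5\cdot2^{d-4}$
\end{tabular}
\end{center}

For monotone terms, the order $1/\varepsilon$ is classical: see
\cite{BH} for the algorithm of \cite{CP} applied to minimization, and
\cite{NY,OX} for lower bounds. Splitting with nonmonotone terms is
studied in \cite{ADT,DP,ELP,Rock}. These works establish convergence
under quantitative conditions, such as semimonotonicity moduli or an
elicitation parameter, which specify how the defect of one term is
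compensated. No such information is available in Problem~\ref{prob:1}.
The closest complexity results that we know of in the literature concern
convex averages of smooth nonconvex functions \cite{KX,ZG}. There,
nonconvexity of the terms worsens the dependence on their number, but not
the exponent of $\varepsilon$.

Section~\ref{sec:2} describes the model of computation. Inclusions are
treated in Section~\ref{sec:3}, and minimization problems in
Section~\ref{sec:4}.

\section{Notation and background}\label{sec:2}

We follow the notation of \cite{BC}. Thus $J_A=(\Id+A)^{-1}$,
$\Gamma_0$ denotes the proper lower semicontinuous convex functions, and
$\iota_S$ and $N_S$ are the indicator function and the normal cone
operator of a set $S$. Throughout, $\HH=\ell^2$. Besides Minty's theorem
and the usual subdifferential calculus, we use the following facts from
\cite{BC} on maximally monotone operators $A$ and $B$. If $B$ has full
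domain and $L$ is bounded and linear, then $A+L^*BL$ is maximally
monotone. If $\dom A$ is bounded, then $A$ is surjective. The closure of
$\dom A$ is convex and, for $x$ in it, $J_{\gamma A}x\to x$ as
$\gamma\downarrow0$.

A \emph{call} is one evaluation of $C_k$, $L_k$, $L_k^*$, or
$J_{\gamma A_k}$, at any point and with any $\gamma>0$. By Moreau's
decomposition, this covers the resolvents of $A_k^{-1}$. A deterministic
algorithm chooses each call, and finally its output, as an arbitrary
function of the previous answers. In a randomized algorithm these choices
are measurable functions of the answers and of a random seed. No linear
span assumption is made.

An instance of Problem~\ref{prob:1} is \emph{variational} if, for every
$k$, $A_k=\partial f_k$ with $f_k\in\Gamma_0(\HH_k)$ and
$C_k=\nabla h_k$. We then set
\begin{equation}\label{e:F}
F_1=f_1+h_1\quad\text{and}\quad
F_k=f_k+F_{k-1}^*\circ L_k+h_k\quad(2\leq k\leq d).
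\end{equation}

\begin{proposition}\label{p:basic}
In Problem~\ref{prob:1}, we have the following.
\begin{enumerate}
\item\label{p:basici}
Each $T_k$ is maximally monotone and surjective, and
$\dom T_k=\dom A_k$.
\item\label{p:basicii}
For variational data, the monotonicity of $T_1,\ldots,T_d$ is equivalent
to the convexity of $F_1,\ldots,F_d$. It implies that $T_k=\partial F_k$
and $\gap\leq F_d-\min F_d$.
\item\label{p:basiciii}
If all the $C_k$ are monotone, $N$ forward-backward-forward iterations
produce a point with gap at most $2d/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:basici}: By induction, $T_{k-1}^{-1}$ is maximally monotone with
full domain, and so is $C_k+\Id$. Hence $T_k+\Id$ is maximally monotone
with domain $\dom A_k$, and $T_k+2\Id$ is surjective. As $T_k$ is
monotone, it is maximally so. Its domain being bounded, it is surjective.

\ref{p:basicii}: Suppose that $F_{k-1}\in\Gamma_0(\HH_{k-1})$ and
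$T_{k-1}=\partial F_{k-1}$. Then $F_{k-1}^*$ and $h_k+\|\cdot\|^2/2$ are
convex and continuous, so $F_k+\|\cdot\|^2/2$ lies in $\Gamma_0(\HH_k)$
and has subdifferential $T_k+\Id$. The same holds for $k=1$. A function
in $\Gamma_0$ is $1$-strongly convex if and only if its subdifferential
is $1$-strongly monotone \cite[Section~3.5]{Zal}, which completes the
induction. The last claim is the subgradient inequality.

\ref{p:basiciii}: On $\HH_1\oplus\cdots\oplus\HH_d$, set
$\bs M\bs x=A_1x_1\times\cdots\times A_dx_d$ and
$(\bs Q\bs x)_k=C_kx_k+L_k^*x_{k-1}-L_{k+1}x_{k+1}$, omitting undefined
terms. Then $\bs Q$ is monotone and $3$-Lipschitzian. Let $\bs x_0=0$,
$\gamma=1/4$, and
\[
\bs p_n=J_{\gamma\bs M}(\bs x_n-\gamma\bs Q\bs x_n),\qquad
\bs x_{n+1}=\bs p_n-\gamma(\bs Q\bs p_n-\bs Q\bs x_n).
\]
This is the algorithm of \cite{CP}, the levels being grouped by parity
into a primal and a dual variable. We have
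$\bs w_n=(\bs x_n-\bs x_{n+1})/\gamma\in(\bs M+\bs Q)\bs p_n$ and
$\|\bs x_{n+1}-\bs p_n\|\leq\|\bs x_n-\bs p_n\|$. Hence, for every
$\bs y$,
\[
2\gamma\scal{\bs p_n-\bs y}{\bs w_n}\leq
\|\bs x_n-\bs y\|^2-\|\bs x_{n+1}-\bs y\|^2.
\]
If $(y_d,u)\in\gra T_d$, unwinding \eqref{e:T} gives
$\bs y=(y_1,\ldots,y_d)$ with $(0,\ldots,0,u)\in(\bs M+\bs Q)\bs y$ and
$\|\bs y\|^2\leq d$. By monotonicity and summation, the last component
$x$ of $N^{-1}\sum_{n<N}\bs p_n$ satisfies $\scal{x-y_d}{u}\leq2d/N$.
\end{proof}

\section{Main result}\label{sec:3}

The next theorem identifies the complexity exponent of
Problem~\ref{prob:1}.

\begin{theorem}\label{t:1}
Let $d\geq2$ and set $\sigma=2^{d-1}$.
\begin{enumerate}
\item\label{t:1i}
For every $N\geq1$ and every randomized algorithm making at most $N$
calls, there is an instance of Problem~\ref{prob:1} with
$\HH_1=\cdots=\HH_d=\ell^2$ on which the output $x$ satisfies
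\[
\gap(x)\geq2^{-11}N^{-1/\sigma}
\]
with probability at least $1/2$.
\item\label{t:1ii}
For every $\eta>0$, a deterministic algorithm solves every instance of
Problem~\ref{prob:1} with at most $c\,\varepsilon^{-\sigma-\eta}$ calls,
where $c$ depends only on $d$ and $\eta$.
\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas for the lower bound and two
propositions for the upper bound. All four will serve again in
Section~\ref{sec:4}. Given an orthonormal family $(e_1,\ldots,e_M)$ in
$\HH$, let $P_i$ be the projector onto $\spa\{e_i,\ldots,e_M\}$, applied
componentwise on powers of $\HH$. We write $(y,\gamma)$ for the argument
and the parameter of a call, with $\gamma=1$ if the call is not to a
resolvent.

\begin{definition}\label{d:chain}
Let $\theta>0$. An \emph{$(N,\theta)$-chain} consists of integers
$1\leq i_1<\cdots<i_N<M$ and of one instance of Problem~\ref{prob:1} for
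each orthonormal family $(e_1,\ldots,e_M)$ in $\HH$, subject to the
following conditions.
\begin{enumerate}
\item
The depth, the spaces, and the operators $L_k$ do not depend on the
family. The spaces are finite powers of $\HH$, and the last one is $\HH$.
\item
For each $\nu\leq N$ there is a Borel rule which answers every call,
depends on the family only through $e_1,\ldots,e_{i_\nu}$, and gives the
correct answer whenever
\begin{equation}\label{e:blind}
\|P_{i_\nu}y\|\leq\theta\min\{1,\gamma\}.
\end{equation}
\end{enumerate}
The \emph{hidden subspace} is $\spa\{e_j\mid i_N<j\leq M\}$.
\end{definition}

\begin{lemma}\label{l:hide}
For every randomized algorithm making at most $N$ calls, every
$(N,\theta)$-chain contains an instance on which, with probability at
least $1/2$, the projection of the output onto the hidden subspace has
norm at most $\theta$.
\end{lemma}
\begin{proof}
We may assume that exactly $N$ calls are made. Consider the simulated run
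in which call $\nu$, say $(y_\nu,\gamma_\nu)$, is answered by rule $\nu$.
Denote its output by $y_{N+1}$, and set $\gamma_{N+1}=1$ and
$i_{N+1}=i_N+1$. The random vector $y_\nu/\min\{1,\gamma_\nu\}$ depends
only on the seed and on the $e_j$ with $j<i_\nu$.

We choose $e_1,\ldots,e_M$ successively as distinct elements of a fixed
orthonormal basis. When $e_j$ is to be chosen, the above random vectors
with $i_\nu\leq j$ are already defined. For each seed, their coordinates
in the basis tend to $0$. We can thus choose $e_j$ so that, with
probability at least $1-1/(2M)$, all their componentwise projections onto
$\RR e_j$ have norm at most $\theta/\sqrt M$. Then, with probability at
least $1/2$, \eqref{e:blind} holds for every $\nu\leq N+1$. On this event
the true run coincides with the simulated one.
\end{proof}

The second lemma is the source of the doubling. It converts an unknown
zero of a $\delta$-strongly monotone operator into an unknown, nearly
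constant term of order $\sqrt\delta$ at the next level.

\begin{lemma}\label{l:lift}
Let $\delta\in\left]0,1/256\right]$ and $0<\theta\leq\sqrt\delta/32$.
Consider an $(N,\theta)$-chain of depth $k$. Suppose that, in each of its
instances, $T_k$ is $\delta$-strongly monotone and its zero
$\overline x$ satisfies $|\scal{\overline x}{b}|\geq1/8$ for some unit
vector $b$ in the hidden subspace. Then, for every $d>k$, the chain
extends to an $(N,\theta)$-chain of depth $d$ in which
\begin{equation}\label{e:lift}
|\scal{x}{b}|\leq\theta\quad\Rightarrow\quad
\gap(x)\geq2^{-11}(256\,\delta)^{2^{k-d}}.
\end{equation}
Variational instances extend to variational instances.
\end{lemma}
\begin{proof}
We first add one level. Changing the sign of $b$, we may assume that
$\scal{\overline x}{b}\geq1/8$. Since $T_k^{-1}$ is monotone and
$1/\delta$-Lipschitzian, the function
\[
\omega\colon\RR\to\RR\colon
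t\mapsto\sqrt\delta\,\scal{T_k^{-1}(\sqrt\delta\,tb)}{b}
\]
is nondecreasing and $1$-Lipschitzian, and $\omega(0)\geq\sqrt\delta/8$.
Let $\pi$ be the projector from $\RR$ onto $[-\theta,\theta]$, let
$\delta'=\sqrt\delta/16$, and set $\HH_{k+1}=\HH$,
\[
L_{k+1}=\sqrt\delta\,\Id,\qquad
A_{k+1}=\partial\big(\iota_{[-b,b]}+\theta\|\cdot\|\big),\qquad
C_{k+1}x=\delta'x-(\omega-\omega\circ\pi)(\scal{x}{b})\,b.
\]
The function $\omega-\omega\circ\pi$ is nondecreasing and
$1$-Lipschitzian, and it vanishes on $[-\theta,\theta]$. Hence $C_{k+1}$
is a gradient with Lipschitz constant at most
$\max\{\delta',1-\delta'\}\leq1$. Under \eqref{e:blind} we have
$|\scal{y}{b}|\leq\theta\min\{1,\gamma\}$, so that $C_{k+1}y=\delta'y$
and $J_{\gamma A_{k+1}}y=0$. These formulas extend the rules of the chain
to the new level.

The domain of $T_{k+1}$ is the segment $[-b,b]$ and, for $t\in[-1,1]$,
\begin{equation}\label{e:line}
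T_{k+1}(tb)=\big(N_{[-1,1]}t+\theta\,\partial|\cdot|(t)
+\omega(\pi t)+\delta't\big)b+\{b\}^\perp.
\end{equation}
Thus $T_{k+1}$ is $\delta'$-strongly monotone. Since
$\omega(\pi t)-\theta\geq\sqrt\delta/8-2\theta\geq\delta'$, every
coefficient of $b$ in \eqref{e:line} is at least $\delta'(1+t)$ when
$t>-1$. It follows that the zero of $T_{k+1}$ is $-b$. It also follows
that $sb\in T_{k+1}(-b/2)$ for some $s\geq\delta'/2$. Hence, if
$|\scal{x}{b}|\leq\theta$, the gap of $x$ relative to $T_{k+1}$ is at
least $s(1/2-\theta)\geq\delta'/8$.

Finally, $256\,\delta'=\sqrt{256\,\delta}$, so
$\delta\leq\delta'\leq1/256$. The new chain therefore satisfies the
hypotheses with $\delta'$ in place of $\delta$, and $d-k$ repetitions
give \eqref{e:lift}.
\end{proof}

We turn to the upper bound. The resolvent of $T_k$ can only be
approximated, at a cost which is a power of the accuracy. The next result
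shows that most evaluations can be much coarser than the final accuracy.

\begin{proposition}\label{p:multi}
Let $q>0$, $\eta>0$, $\mu>0$, and $\kappa\geq1$. Let $G$ be a
$\mu$-strongly monotone and $\kappa\mu$-Lipschitzian operator on a real
Hilbert space which, for every $\zeta>0$, can be evaluated within $\zeta$
at cost $\zeta^{-q}$. Let $r=1$, or let $r=1/2$ if $G$ is known to be a
gradient, and set $\vartheta=r\max\{0,1-q/2\}$. Then, for every
$\varepsilon>0$, a deterministic procedure finds $y$ such that
$\|Gy\|\leq\varepsilon$ at cost at most
$c\,\kappa^{\vartheta+\eta}\varepsilon^{-q}$, where $c$ depends only on
$q$ and $\eta$.
\end{proposition}
\begin{proof}
Denote the zero of $G$ by $\overline y$. For fixed $q$ and $r$, let
$W(\kappa)$ be the infimum of the constants $w$ such that some procedure,
for all such $G$ and all $\mu,\rho>0$, finds a point within $\rho$ of
$\overline y$ at cost at most $w(\mu\rho)^{-q}$. Define $W'(\kappa)$ in
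the same way for the task $\|Gy\|\leq\varepsilon$ and the cost
$w\varepsilon^{-q}$. Below, $c$ denotes constants depending only on $q$.
Adding a known operator $\lambda(\Id-y)$ to $G$ changes neither the cost
of evaluation nor the property of being a gradient.

Suppose that, for every $R>0$, a point within $R$ of $\overline y$ can be
improved to a point within $R/2$ at cost $w(\mu R)^{-q}$. Then
$W(\kappa)\leq1+w/(2^q-1)$. Indeed, one evaluation of $G0$ within
$\mu\rho$ yields a bound $\|\overline y\|\leq2^i\rho$, and we then take
$R=2^i\rho,\ldots,2\rho$ in turn. If $\kappa\leq2$, then $\Id-G/(4\mu)$
is a $\sqrt3/2$-contraction, and ten iterations with $\zeta=\mu R/8$
achieve this halving. Hence $W(\kappa)\leq c$ for $\kappa\leq2$.

\emph{Step 1: from distances to residuals.} We claim that
\begin{equation}\label{e:rec1}
W'(\kappa)\leq c\log^{1+q}(2\kappa)\,W(\kappa).
\end{equation}
Let $I=\lceil\log_2\kappa\rceil$, $\rho=\varepsilon/((2I+1)\mu)$, and
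$G_0=G$. For $j=0,\ldots,I$, compute $y_j$ within $2^{-j}\rho$ of the
zero $\overline y_j$ of $G_j$, and set $G_{j+1}=G_j+2^j\mu(\Id-y_j)$.
The operator $G_j$ is $2^j\mu$-strongly monotone and
$\kappa2^j\mu$-Lipschitzian, so each stage costs
$W(\kappa)(\mu\rho)^{-q}$. From $\|G_{j+1}\overline y_j\|\leq\mu\rho$ we
get $\|\overline y_{j+1}-\overline y_j\|\leq2^{-j-1}\rho$, and thus
$\|\overline y_I-y_j\|\leq2^{1-j}\rho$. Consequently,
\[
\|Gy_I\|\leq\kappa\mu2^{-I}\rho+\sum_{j<I}2^j\mu\|\overline y_I-y_j\|
\leq(2I+1)\mu\rho=\varepsilon.
\]

\emph{Step 2: reducing $\kappa$.} We claim that, for every integer
$n\geq1$,
\begin{equation}\label{e:rec2}
W(\kappa)\leq c\big(n^{1+q}+n^\vartheta W'(\kappa')\big),
\quad\text{where}\quad\kappa'=\frac{\kappa+n}{n+1}.
\end{equation}
Set $\gamma=1/(n\mu)$ and let $\zeta>0$. Given a point $y_t$, find $p_t$
and then $u_t$ such that
\[
\|Gp_t+(p_t-y_t)/\gamma\|\leq\sqrt n\,\zeta
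\quad\text{and}\quad\|u_t-Gp_t\|\leq\zeta.
\]
This costs $(n^{-q/2}W'(\kappa')+1)\zeta^{-q}$. Squaring the inequality
$\|\gamma u_t-(y_t-p_t)\|\leq2\gamma\sqrt n\,\zeta$ gives
\begin{equation}\label{e:hpe}
\scal{y_t-p_t}{u_t}\geq\frac\gamma2\|u_t\|^2-\frac{2\zeta^2}{\mu}.
\end{equation}
Let $\|y_0-\overline y\|\leq R$. If $r=1$, set $y_{t+1}=y_t-\gamma u_t$.
Strong monotonicity yields
$\scal{p_t-\overline y}{u_t}\geq
\mu\|p_t-\overline y\|^2/2-\zeta^2/(2\mu)$. With \eqref{e:hpe}, we obtain
\[
\|y_{t+1}-\overline y\|^2\leq\|y_t-\overline y\|^2
-\gamma\mu\|p_t-\overline y\|^2+5\gamma\zeta^2/\mu.
\]
The squared distance from the mean of $p_0,\ldots,p_{K-1}$ to
$\overline y$ is therefore at most $nR^2/K+5\zeta^2/\mu^2$. For $K=8n$
and $\zeta=\mu R/7$ this is less than $R^2/4$, and \eqref{e:rec2}
follows.

If $r=1/2$, write $G=\nabla\psi$. Strong convexity and \eqref{e:hpe}
give, for every $z$,
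\begin{equation}\label{e:lower}
\psi(z)\geq\psi(p_t)+\scal{z-y_t}{u_t}+\frac\gamma2\|u_t\|^2
-\frac{5\zeta^2}{2\mu}.
\end{equation}
Set $a_t=\gamma(t+1)/2$ and $s_t=\gamma t(t+1)/4$, so that
$s_{t+1}=s_t+a_t$ and $a_t^2\leq\gamma s_{t+1}$. Starting from
$z_0=p_{-1}=y_0$, iterate
\[
y_t=(s_tp_{t-1}+a_tz_t)/s_{t+1},\qquad z_{t+1}=z_t-a_tu_t.
\]
Let $V_t=s_t(\psi(p_{t-1})-\psi(\overline y))+\|z_t-\overline y\|^2/2$.
Convexity and \eqref{e:lower} at $z=(s_tp_{t-1}+a_t\overline y)/s_{t+1}$
give $V_{t+1}\leq V_t+5s_{t+1}\zeta^2/(2\mu)$. Hence
\[
\|p_{K-1}-\overline y\|^2\leq4nR^2/K^2+5K\zeta^2/\mu^2,
\]
which is less than $R^2/4$ for $K=\lceil6\sqrt n\rceil$ and
$\zeta=\mu R/(7\sqrt K)$. The cost is at most
$c\,n^{1/2+q/4}(n^{-q/2}W'(\kappa')+1)(\mu R)^{-q}$, and \eqref{e:rec2}
follows again.

\emph{Step 3: conclusion.} Fix an integer $s>(1+q)/\eta$ and take
$n=\lceil\kappa^{1/s}\rceil$. Since $\kappa'-1=(\kappa-1)/(n+1)$, after
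$s$ applications of \eqref{e:rec1} and \eqref{e:rec2} the condition
number is at most $2$. Thus
$W'(\kappa)\leq c_s\log^{s(1+q)}(2\kappa)\,n^{s\vartheta+1+q}$, where
$c_s$ depends only on $s$ and $q$. This is $O(\kappa^{\vartheta+\eta})$.
\end{proof}

We write $O^*(\zeta^{-q})$ for a number of calls which, for every
$\eta>0$, can be made at most $c\,\zeta^{-q-\eta}$ for all
$\zeta\in\left]0,1\right]$, with $c$ depending only on $d$ and $\eta$.

\begin{proposition}\label{p:upper}
Let $d\geq2$. Let $r=1$, or let $r=1/2$ if only variational instances are
considered, and define
\begin{equation}\label{e:exp}
q_1=0,\qquad\sigma_k=q_k+r\max\{0,1-q_k/2\},\qquad q_{k+1}=2\sigma_k.
\end{equation}
Then a deterministic algorithm finds, in $O^*(\varepsilon^{-\sigma_d})$
calls, a point $\widehat x$ such that $\gap(\widehat x)\leq\varepsilon$
and, in the variational case, $F_d(\widehat x)-\min F_d\leq\varepsilon$.
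\end{proposition}
\begin{proof}
We begin with two observations.

(a) The fixed point of a $1/2$-contraction with values in the unit ball
is obtained within $\zeta$ by $O(\log(2/\zeta))$ iterations started at
$0$, each carried out within $\zeta/4$.

(b) Let $S$ be maximally monotone with domain in the unit ball, and a
subdifferential if $r=1/2$. Suppose that $J_{S/2}$ can be evaluated
within $\zeta$ in $O^*(\zeta^{-q_k})$ calls. Then a point $y$ with
$\|y-J_{S/2}y\|\leq\varepsilon$ can be found in
$O^*(\varepsilon^{-\sigma_k})$ calls. To see this, note that no call is
needed when $\zeta\geq1$, as $0$ is then a valid approximation. Apply
Proposition~\ref{p:multi}, with $q$ slightly larger than $q_k$, to
$G=\Id-J_{S/2}+\mu\Id$, where $\mu=\varepsilon/4$ and $\kappa=1+1/\mu$.
This operator is a gradient if $S$ is a subdifferential. We obtain $y$
with $\|Gy\|\leq\mu$. If $\overline v\in\zer S$, then
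$\|G\overline v\|\leq\mu$. Hence $\|y-\overline v\|\leq2$, $\|y\|\leq3$,
and $\|y-J_{S/2}y\|\leq4\mu$.

Set $J_k=J_{T_k/2}$. We show by induction that $J_k$ can be evaluated
within $\zeta$ in $O^*(\zeta^{-q_k})$ calls. For $k=1$ this follows from
(a), since $J_1y$ is the fixed point of $x\mapsto J_{A_1/2}(y-C_1x/2)$.
Assume the claim for $k$, fix $y\in\HH_{k+1}$, and write $A$, $C$, and
$L$ for the operators of level $k+1$. Define
\[
Xv=(A+C+2\Id)^{-1}(2y-L^*v),\qquad E=-L\circ X,\qquad S=T_k+E.
\]
Since $A+C+2\Id$ is maximally monotone and $1$-strongly monotone, $X$ and
$E$ are $1$-Lipschitzian and
\begin{equation}\label{e:E}
\scal{v-v'}{Ev-Ev'}\geq\|Xv-Xv'\|^2.
\end{equation}
Thus $S$ is maximally monotone, with domain in the unit ball. In the
variational case it is a subdifferential, because $E$ is the gradient of
the convex function
$v\mapsto(f_{k+1}+h_{k+1}+\|\cdot\|^2)^*(2y-L^*v)$. The points $Xv$ and
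$J_{S/2}z$ are the fixed points of the $1/2$-contractions
\[
x\mapsto J_{A/2}\big(y-(Cx+L^*v)/2\big)
\quad\text{and}\quad v\mapsto J_k(z-Ev/2),
\]
respectively. By (a), $J_{S/2}$ can be evaluated within $\zeta$ in
$O^*(\zeta^{-q_k})$ calls. By (b), $O^*(\zeta^{-2\sigma_k})$ calls yield
a point $z$ such that $v=J_{S/2}z$ and $w=2(z-v)\in Sv$ satisfy
$\|w\|\leq\zeta^2$. Since $q_k\leq\sigma_k$, the same budget provides
points $\widetilde v$ and $\widetilde x$ with
\begin{equation}\label{e:tilde}
\|\widetilde v-v\|\leq\zeta^2\quad\text{and}\quad
\|\widetilde x-Xv\|\leq2\zeta^2.
\end{equation}
If $\overline v\in\zer S$, then $\overline v\in T_k^{-1}(LX\overline v)$,
and therefore $X\overline v=J_{k+1}y$. By \eqref{e:E} and the
monotonicity of $T_k$,
\begin{equation}\label{e:close}
\|Xv-J_{k+1}y\|^2\leq\scal{v-\overline v}{w}\leq2\zeta^2.
\end{equation}
So $\widetilde x$ is within $4\zeta$ of $J_{k+1}y$, and the induction is
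complete.

It remains to produce the output. Let $0<\varepsilon<1$. By (b),
$O^*(\varepsilon^{-\sigma_d})$ calls yield $y$ with
$\|y-J_dy\|\leq\varepsilon$. Run the above procedure once more at this
$y$, with $k=d-1$ and $\zeta=\varepsilon$, and set
\[
\widehat x=J_{A/2}\big(y-(C\widetilde x+L^*\widetilde v)/2\big).
\]
By \eqref{e:tilde}, $\|\widehat x-Xv\|\leq2\varepsilon^2$. Put
$\widehat u=2(y-\widehat x)+C\widehat x-C\widetilde x+
L^*(v-\widetilde v)$ and $\widehat w=w+L(Xv-\widehat x)$. In view of
\eqref{e:tilde} and \eqref{e:close},
\[
\widehat u\in A\widehat x+C\widehat x+L^*v,\quad
\|\widehat u\|\leq14\varepsilon,\quad
v\in T_{d-1}^{-1}(L\widehat x+\widehat w),\quad
\|\widehat w\|\leq3\varepsilon^2.
\]
Now $A$ and $T_{d-1}^{-1}$ are monotone, the range of the latter lies in
the unit ball, and $C$ is $1$-Lipschitzian. Hence every
$(x,u)\in\gra T_d$ satisfies
$\scal{x-\widehat x}{u-\widehat u}\geq-\|x-\widehat x\|^2-6\varepsilon^2$,
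and so
\begin{equation}\label{e:local}
\scal{x-\widehat x}{u}\geq-2\|x-\widehat x\|^2-55\varepsilon^2.
\end{equation}
The monotonicity of $T_d$ turns this local estimate into a global one.
Fix $(x,u)\in\gra T_d$ and let
$x'=\widehat x+\varepsilon(x-\widehat x)$, which lies in the closure of
$\dom T_d$. For $\gamma>0$, set $p=J_{\gamma T_d}x'$ and
$u'=(x'-p)/\gamma\in T_dp$. Since
$\varepsilon(x-p)=(1-\varepsilon)(p-\widehat x)+\gamma u'$, we get from
\eqref{e:local} that
\[
\varepsilon\scal{x-p}{u}\geq\varepsilon\scal{x-p}{u'}
\geq-(1-\varepsilon)\big(2\|p-\widehat x\|^2+55\varepsilon^2\big).
\]
As $\gamma\downarrow0$ we have $p\to x'$, whence
$\scal{x-\widehat x}{u}\geq-63\varepsilon$. Thus
$\gap(\widehat x)\leq63\varepsilon$.

In the variational case, pick $v'\in T_{d-1}^{-1}(L\widehat x)$. Then
$\widehat u+L^*(v'-v)\in\partial F_d(\widehat x)$ has norm at most $16$,
while $2(y-J_dy)\in\partial F_d(J_dy)$ has norm at most $2\varepsilon$.
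Since $\|\widehat x-J_dy\|\leq4\varepsilon$, we obtain
$F_d(\widehat x)\leq F_d(J_dy)+64\varepsilon\leq\min F_d+68\varepsilon$.
Replacing $\varepsilon$ by $\varepsilon/68$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
\ref{t:1i}: Let $\delta=1/(256N)$ and $0<\theta\leq\sqrt\delta/32$. Given
an orthonormal family $(e_1,\ldots,e_{2N})$ in $\HH$, let $A_1$ be the
normal cone operator of the unit ball and set
\[
Ux=\frac{e_1}{\sqrt{2N}}+\sum_{j=1}^{2N-1}
\max\{\scal{x}{e_j}-\theta,0\}\,e_{j+1},\qquad
C_1=\frac{\Id-(1-2\delta)U}{2}.
\]
As $U$ is nonexpansive, $C_1$ is $1$-Lipschitzian and $\delta$-strongly
monotone. We obtain an $(N,\theta)$-chain of depth $1$ with $i_\nu=\nu$,
in which rule $\nu$ keeps only the terms $j<\nu$ of the sum.

The zero $\overline x$ of $C_1$ lies in $\spa\{e_1,\ldots,e_{2N}\}$, and
its coordinates satisfy $\xi_1=(1-2\delta)/\sqrt{2N}$ and
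$\xi_{j+1}=(1-2\delta)\max\{\xi_j-\theta,0\}$. Therefore
\[
\max\Big\{0,\frac{1-2\delta j}{\sqrt{2N}}-j\theta\Big\}
\leq\xi_j\leq\frac1{\sqrt{2N}}.
\]
In particular $\|\overline x\|\leq1$, so $\overline x$ is the zero of
$T_1$. For $\theta$ small enough, all the $\xi_j$ exceed
$1/(2\sqrt{2N})$, and the unit vector $b=N^{-1/2}\sum_{j>N}e_j$ satisfies
$\scal{\overline x}{b}\geq1/8$. The claim now follows from
Lemma~\ref{l:lift} with $k=1$ and Lemma~\ref{l:hide}.

\ref{t:1ii}: For $r=1$, \eqref{e:exp} gives $\sigma_1=1$ and
$q_k=\sigma_k=2^{k-1}$ for $k\geq2$. Apply Proposition~\ref{p:upper}.
\end{proof}

\begin{remark}
We add two comments on the scope of Theorem~\ref{t:1}.
\begin{enumerate}
\item
For $d=2$, the instances constructed above meet every hypothesis of
\cite[Theorem~3.1]{CP} except the monotonicity of $C$. The operator $D$
is monotone, $L$ is a known multiple of the identity, and the operator in
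\eqref{e:cp} is maximally monotone and has a zero. Removing that single
hypothesis thus raises the exponent from $1$ to $2$.
\item
The constant in \ref{t:1i} does not depend on $d$. Hence the number of
calls needed to reach the fixed accuracy $2^{-12}$ with probability
greater than $1/2$ is at least $2^{2^{d-1}}$. For monotone terms,
Proposition~\ref{p:basic}\ref{p:basiciii} needs $O(d^2)$ calls.
\end{enumerate}
\end{remark}

\begin{remark}
Several ingredients of the proof come from earlier work.
\begin{enumerate}
\item
Hiding an orthonormal family goes back to \cite{NY}. Thresholds that
protect it from randomized and proximal calls appear in \cite{WS}; see
also the robust zero-chains of \cite{CDHS}. Lemma~\ref{l:hide} is an
infinite-dimensional form of these arguments. The repeated square root in
Lemma~\ref{l:lift} resembles the one in Sturm's error bounds
\cite{Sturm}.
\item
In Proposition~\ref{p:multi}, Step~1 is the recursive regularization of
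\cite{AZ,CL}, and the two iterations of Step~2 are variants of those of
\cite{SS} and \cite{MS13}. The saving comes from nesting them with the
two different tolerances $\sqrt n\,\zeta$ and $\zeta$. Randomized
multilevel estimators of proximal points are used for a similar purpose
in \cite{ACJJS}.
\end{enumerate}
\end{remark}

\section{Minimization problems}\label{sec:4}

For functions, parallel sums become infimal convolutions and acceleration
is available. The exponents are accordingly smaller, and the matching
lower bound requires a separate construction at depth $2$.

\begin{problem}\label{prob:2}
Let $d\geq2$, and let the spaces $\HH_k$ and the operators $L_k$ be as in
Problem~\ref{prob:1}. For $1\leq k\leq d$, let $f_k\in\Gamma_0(\HH_k)$
have its domain in the closed unit ball, and let $h_k\colon\HH_k\to\RR$
have a $1$-Lipschitzian gradient. Suppose that the functions
$F_1,\ldots,F_d$ of \eqref{e:F} are convex. Given
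$\varepsilon\in\left]0,1\right]$, find $x\in\HH_d$ such that
$F_d(x)-\min F_d\leq\varepsilon$.
\end{problem}

By Proposition~\ref{p:basic}\ref{p:basicii}, these data are exactly the
variational instances of Problem~\ref{prob:1}. Calls now evaluate
$\prox_{\gamma f_k}$, $\nabla h_k$, $L_k$, or $L_k^*$. If $g$ is convex
and $1$-Lipschitzian and $\ell\in\Gamma_0(\HH_1)$ is $1$-strongly convex,
the choice $f_1=g^*$ and $h_1=\ell^*$ gives $F_1^*=g\infconv\ell$, as in
Example~\ref{ex:4}.

\begin{theorem}\label{t:2}
Let $d\geq2$ and set $\sigma=5\cdot2^{d-4}$.
\begin{enumerate}
\item\label{t:2i}
For every $N\geq1$ and every randomized algorithm making at most $N$
calls, there is an instance of Problem~\ref{prob:2}, with
$\HH_1=\ell^2\oplus\ell^2$ and $\HH_2=\cdots=\HH_d=\ell^2$, on which the
output $x$ satisfies
\[
F_d(x)-\min F_d\geq2^{-15}N^{-1/\sigma}
\]
with probability at least $1/2$.
\item\label{t:2ii}
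For every $\eta>0$, a deterministic algorithm solves every instance of
Problem~\ref{prob:2} with at most $c\,\varepsilon^{-\sigma-\eta}$ calls,
where $c$ depends only on $d$ and $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:2i}: We build an instance of depth $2$ whose objective is a
regularized maximum of affine functions, as in \cite{NY}. These functions
are arranged in blocks, and each block receives one additional concave
piece. The concave pieces are redundant on the range of $L_2$, so they do
not affect the convexity of the objective. Off that range, they prevent
the proximity operator from reaching later blocks.

Set $m=\lceil N^{1/5}\rceil$ and
\[
K=2m^2,\quad n=m^3+1,\quad\alpha=\frac1{4\sqrt n},\quad
\beta=\frac1{64m^3},\quad\delta=\frac1{256m^4},
\]
and note that $\beta<\alpha$. Take $0<\theta\leq\sqrt\delta/32$ such that
\begin{equation}\label{e:theta}
2\beta\theta+3n\alpha\theta\leq\beta^2.
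\end{equation}
Consider an orthonormal family in $\HH$, listed in the order
\[
e_{1,1},\ldots,e_{1,n-1},b_1,\;\ldots,\;e_{K,1},\ldots,e_{K,n-1},b_K.
\]
With the convention $e_{l,0}=e_{l,n}=0$, define in $\HH_1=\HH\oplus\HH$
\[
z_{l,j}=(e_{l,j}-e_{l,j-1},\,e_{l,j}+e_{l,j-1})
\qquad(1\leq l\leq K,\;1\leq j\leq n).
\]
These vectors have norm at most $2$, and they are orthogonal to one
another and to the vectors $(b_l,0)$. Set $w_l(y)=\scal{y}{(b_l,0)}$ and
\[
\varphi(t)=\beta^2+\beta\sqrt{\beta^2+\max\{|t|-2\theta,0\}^2}.
\]
The function $\varphi$ is convex and $\beta$-Lipschitzian, its derivative
is $1$-Lipschitzian, and it equals $2\beta^2$ on $[-2\theta,2\theta]$.
Define
\[
\lambda_{l,j}(y)=
\begin{cases}
-\varphi(w_l(y)),&\text{if}\;j=0;\\
\alpha\sum_{i=1}^j\big(\scal{y}{z_{l,i}}-3\theta\big),
&\text{if}\;1\leq j<n;\\
\alpha\sum_{i=1}^n\big(\scal{y}{z_{l,i}}-3\theta\big)+\beta w_l(y),
&\text{if}\;j=n,
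\end{cases}
\]
and
\begin{equation}\label{e:g}
g(y)=\sum_{l=1}^K\varphi(w_l(y))+
\max_{1\leq l\leq K,\;0\leq j\leq n}\big(\lambda_{l,j}(y)-3l\beta^2\big).
\end{equation}
Moving the sum inside the maximum shows that $g$ is convex, with
Lipschitz constant at most $\beta\sqrt K+\beta+2\alpha\sqrt n\leq1$.
Hence $\dom g^*$ lies in the unit ball. Let $f_1=g^*$, $h_1=0$, and
$L_2x=(x,0)$, let $f_2$ be the indicator function of the unit ball of
$\HH$, and set
\[
h_2(x)=\frac\delta2\|x\|^2-\sum_{l=1}^K\varphi(\scal{x}{b_l}).
\]
The gradient of $h_2$ is $1$-Lipschitzian.

\emph{The objective.} Put $a_{l,j}=\alpha e_{l,j}$ for $1\leq j<n$, and
$a_{l,n}=\beta b_l$. On the range of $L_2$ the sums telescope, and
$\lambda_{l,j}(L_2x)=\scal{x}{a_{l,j}}-3j\alpha\theta$ for $j\geq1$.
Since $\varphi(t)\geq\beta^2+\beta|t|-2\beta\theta$, \eqref{e:theta}
gives $\lambda_{l,0}(L_2x)\leq\lambda_{l,n}(L_2x)$. Therefore
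\begin{equation}\label{e:F2}
F_2(x)=f_2(x)+\frac\delta2\|x\|^2+
\max_{1\leq l\leq K,\;1\leq j\leq n}\big(\scal{x}{a_{l,j}}-c_{l,j}\big),
\end{equation}
where $0\leq c_{l,j}=3j\alpha\theta+3l\beta^2\leq8m^2\beta^2=\delta/2$.
In particular, $F_2$ is $\delta$-strongly convex. The point
$x^\circ=-2\delta\sum_{l,j}a_{l,j}/\|a_{l,j}\|^2$ satisfies
$\|x^\circ\|^2=4\delta^2K(16n(n-1)+\beta^{-2})\leq1$, whence
\begin{equation}\label{e:min}
\min F_2\leq F_2(x^\circ)\leq-3\delta/2.
\end{equation}
By \eqref{e:F2}, the minimizer $\overline x$ satisfies
$\scal{\overline x}{b_l}\leq-\delta/\beta=-1/(4m)$ for every $l$. Thus
\begin{equation}\label{e:b}
\scal{\overline x}{b}\leq-\frac14\quad\text{for the unit vector}\quad
b=\frac1m\sum_{l>m^2}b_l.
\end{equation}

\emph{The rules.} Fix $l$ and $1\leq j<n$, and let $P$ be the projector
onto the span of $e_{l,j}$ and of the vectors listed after it. We
describe a rule that uses only the vectors up to $e_{l,j}$. If
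$\|Px\|\leq\theta$, the terms with index $l'\geq l$ do not contribute to
$\nabla h_2(x)$, and the rule omits them. Next,
$\prox_{\gamma f_1}y=y-\gamma\prox_{g/\gamma}(y/\gamma)$. In view of
\eqref{e:blind}, it suffices to compute $\prox_{\tau g}y$ for $\tau>0$
and $\|Py\|\leq\theta$.

Order the pairs of indices lexicographically. Let $\widetilde g$ be
obtained from \eqref{e:g} by replacing $w_{l'}$ by $0$ for $l'\geq l$ and
restricting the maximum to $(l',j')\leq(l,j)$. This is a convex function
which involves only the vectors up to $e_{l,j}$. The rule returns
$p=\prox_{\tau\widetilde g}y$. To check that this is correct, observe
that $y-p$ is a linear combination of the $z_{l',j'}$ with
$(l',j')\leq(l,j)$ and of the $(b_{l'},0)$ with $l'<l$. The remaining
vectors $z_{l',j'}$ and $(b_{l'},0)$ are orthogonal to $y-p$ and lie in
the range of $P$. Hence
\[
|\scal{p}{z_{l',j'}}|\leq2\theta\quad\text{for}\;(l',j')>(l,j),\;j'\geq1,
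\qquad\text{and}\qquad|w_{l'}(p)|\leq\theta\quad\text{for}\;l'\geq l.
\]
It follows that $\varphi\circ w_{l'}$ equals $\varphi(0)$ near $p$ for
$l'\geq l$. Moreover, for $j'>j$,
\[
\lambda_{l,j'}(p)\leq\lambda_{l,j}(p)-\alpha\theta+\beta\theta
<\lambda_{l,j}(p),
\]
and, for $l'>l$ and every $j'$,
\[
\lambda_{l',j'}(p)-3l'\beta^2<-3(l+1)\beta^2<\lambda_{l,0}(p)-3l\beta^2.
\]
So the omitted pieces are strictly inactive at $p$, and
$g=\widetilde g$ near $p$. By convexity, $p=\prox_{\tau g}y$.

\emph{Conclusion.} The first $m^2$ blocks provide $m^2(n-1)=m^5\geq N$
rules. Keeping the first $N$, we obtain an $(N,\theta)$-chain of
variational instances whose hidden subspace contains $b$ and $b_K$.
Suppose that $d=2$ and $|\scal{x}{b_K}|\leq\theta$. Then \eqref{e:F2}
gives $F_2(x)\geq-\beta\theta-\delta/2\geq-\delta$, and \eqref{e:min}
gives $F_2(x)-\min F_2\geq\delta/2$. If $d>2$, \eqref{e:b} allows us to
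apply Lemma~\ref{l:lift} with $k=2$, and the gap bounds the objective
error from below. In both cases, Lemma~\ref{l:hide} yields an instance on
which, with probability at least $1/2$,
\[
F_d(x)-\min F_d\geq2^{-11}m^{-2^{4-d}}\geq2^{-15}N^{-1/\sigma},
\]
where we have used $m\leq2N^{1/5}$.

\ref{t:2ii}: For $r=1/2$, \eqref{e:exp} gives $\sigma_1=1/2$, $q_2=1$,
$\sigma_2=5/4$, and $q_k=\sigma_k=5\cdot2^{k-4}$ for $k\geq3$. Apply
Proposition~\ref{p:upper}.
\end{proof}

\begin{remark}
For $d=2$, the lower bound uses no infimal convolution. It applies to the
minimization over the unit ball of a convex function $g\circ L+h$, where
$g$ is convex and $1$-Lipschitzian, $L$ is a fixed isometry, and
$\nabla h$ is $1$-Lipschitzian. The rate $O(1/N)$ that \cite{BH}
establishes for the algorithm of \cite{CP} when $h$ is convex is thus out
of reach of every algorithm, the optimal rate being $N^{-4/5+o(1)}$. We
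do not know whether $\eta$ can be taken equal to $0$ in
Theorems~\ref{t:1} and~\ref{t:2}.
\end{remark}

\end{document}
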